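\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\Cm}{\ensuremath{(\mathrm C_-)}}
\newcommand{\Cz}{\ensuremath{(\mathrm C_0)}}
\newcommand{\Cp}{\ensuremath{(\mathrm C_+)}}

\title{Learning in Non-Potential Congestion Games:\\
Exactly Which Costs Guarantee Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider congestion games in which a continuum of heterogeneous players
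choose among finitely many resources, and the cost of a resource increases
with several aggregates of its users. These games have a unique equilibrium
but in general no potential. We determine exactly which families of smooth
cost functions guarantee that the players reach this equilibrium under the
logit dynamics. There are three maximal families. The first contains all
convex costs, the second contains all concave costs, and the third consists
of the costs with flat level sets. For convex costs, a maximum principle for
the time derivative of the delays bounds the total regret uniformly as the
noise vanishes, and also yields the convergence of the best-response dynamics
and of fictitious play. For every family not contained in one of the three,
we construct a game that oscillates forever from an open set of initial
conditions, although its equilibrium is locally stable. In electric vehicle
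charging, the $M/G/1$ waiting time guarantees convergence and the usual
$M/G/2$ approximation does not.
\end{abstract}

\section{Introduction}

\subsection{General introduction}

An equilibrium of a congestion game is a useful prediction when the players
can find it by reacting to the congestion they observe. The standard model
of this process lets players revise their choices at a constant rate and
select a best response, possibly perturbed by noise. This gives the
best-response and logit dynamics. Their discrete counterpart, called
fictitious play or the method of successive averages, is also a basic
numerical method in traffic assignment \cite{PS} and in mean field games
\cite{CH}.

Such processes may cycle \cite{Shapley}, and the classical convergence
theorems rely on one of three structures. The first is a potential
\cite{BMW,MS,HS07,CH}. The second is monotonicity in the sense of an inner
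product \cite{HS07,Perrin}. The third is supermodularity \cite{HS07}. For
congestion games outside these classes, the closest result is due to
Cianfanelli and Como \cite{CC19,CC23}. They prove global stability of the
logit dynamics on parallel links, and on series compositions of them, with
population-specific costs that depend on one scalar load per link. For
finitely many players who split their traffic, the role of the curvature of
the delays is studied in \cite{BRconcave}.

Dupont, Petit and S\'eguret \cite{DPS} recently introduced a model in which
the cost of a resource depends on the composition of its users through several
aggregates. A queue is the typical example, since its waiting time depends on
the first two moments of the service time. They showed that a potential
generally does not exist, and that the equilibrium is nevertheless unique when
the costs are non-decreasing in each aggregate. They did not study learning,
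and they listed numerical methods with guarantees at small noise as an open
direction. These games also fail to be monotone in the inner product sense:
replacing a few heavy users by a larger number of light ones can raise the
mass on a resource and lower its cost.

In this paper we characterize the costs for which learning succeeds in this
model. Let the load of an isolated resource relax exponentially towards a
fixed target, and observe its cost. Convergence holds in all games built from
a family of costs if and only if one of the following is true for the whole
family: a fall never accelerates, a rise never accelerates, or a cost with
zero speed has zero acceleration.

The positive part comes from an identity for the speeds $w_i$ at which the
delays change. If $y_i$ is the load of resource $i$ and $h_i$ its cost
function, then along the logit dynamics
\begin{equation}\label{eq:idea}
\dot w_i=\sum_{j\ne i}L_{ij}(t)\,(w_j-w_i)-w_i
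+\nabla^2h_i(y_i)[\dot y_i,\dot y_i],\qquad L_{ij}(t)\ge0 .
\end{equation}
For convex costs the last term is non-negative, so the fastest fall slows down
exponentially. Every delay is then non-decreasing up to an integrable error,
and must converge. One-sided estimates of this kind are familiar in nonlinear
diffusion \cite{AB}. To our knowledge they have not been used for these games.

The negative part takes more work, because the equilibrium is always locally
stable and no cycle can bifurcate from it. We first prescribe a periodic motion
of the loads. We then find a feedback law that makes this motion attracting
and has the substitution property of a demand function. Finally we build a
population whose choices reproduce this law.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A Characterization of Convergence:} Theorem~\ref{thm:main}
gives a necessary and sufficient condition on a family of costs for the logit
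dynamics to converge in all the games it generates.
\item \textbf{Convexity in Place of a Potential:} For convex costs,
Theorem~\ref{thm:convex} bounds the total regret uniformly as the noise
vanishes. It also covers the best-response dynamics and fictitious play.
\item \textbf{Robust Oscillations:} When the condition fails, convergence
fails from an open set of initial profiles and for all small noise levels.
This applies to the waiting-time formula used in \cite{DPS}.
\end{itemize}

\paragraph{Structure of the paper.}
Section~\ref{sec:main} states the assumptions and the results.
Section~\ref{sec:analysis} proves convergence and then constructs the
oscillating games. Section~\ref{sec:ev} treats charging stations. Two lemmas
are proved in the appendices.

\subsection{A general congestion game}

The players form a probability space $(X,\mu)$ and the set of resources is
$I=\{1,\dots,N\}$. A profile is an element of
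\[
\cA:=\Big\{a\in L^2(X,\mu;[0,1]^N)\ \Big|\ \sum_{i\in I}a_i=1\Big\},
\]
which carries the $L^2$ topology. Player $x$ has a weight
$\psi(x)\in[0,\infty)^m$. The \emph{load} and the \emph{delay} of resource $i$
are
\[
y_i:=\Psi a_i:=\int_X\psi(x)a_i(x)\,d\mu(x),\qquad T_i:=h_i(y_i),
\]
and player $x$ pays $c_i(x)+T_i$ for using it. This is the aggregate model of
\cite{DPS}, where our $h_i$ is written $\tilde h_i$.

\subsection{Equilibrium and dynamics}

For a noise level $\sigma>0$, the response to the delays $T\in\R^N$ is
\[
\alpha_i(T)(x):=\frac{e^{-(c_i(x)+T_i)/\sigma}}
{\sum_{j\in I}e^{-(c_j(x)+T_j)/\sigma}} .
\]
For $\sigma=0$, $\alpha_i(T)(x)$ is the indicator that $i$ minimizes
$c_j(x)+T_j$. We call $Y_i(T):=\Psi\alpha_i(T)$ the \emph{target} of resource
$i$, and we set $H_i:=h_i\circ Y_i$.

\begin{definition}[Equilibrium]
An equilibrium is a profile $a^*=\alpha(T^*)$, where $T^*\in\R^N$ satisfies
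$T^*=H(T^*)$.
\end{definition}

This is the logit equilibrium of \cite{DPS} when $\sigma>0$, and the pure Nash
equilibrium when $\sigma=0$.

\begin{definition}[Logit and best-response dynamics]
Starting from a profile with positive loads and finite delays, the population
evolves according to
\begin{equation}\label{eq:dyn}
\dot a=\alpha(T)-a,\qquad T_i=h_i(\Psi a_i).
\end{equation}
\end{definition}

As in Bayesian population games \cite{ES}, the aggregates satisfy a closed
equation,
\begin{equation}\label{eq:ode}
\dot y_i=Y_i(T)-y_i,\qquad T_i=h_i(y_i),
\end{equation}
and the profile is recovered from
\begin{equation}\label{eq:duhamel}
a(t)=e^{-t}a(0)+\int_0^te^{s-t}\alpha(T(s))\,ds .
\end{equation}

\subsection{Notations}

Inequalities between vectors, strict or not, hold in every coordinate. The
vector of ones is $\one$, in any dimension, and $\mathbf e_\ell$ is the
$\ell$-th basis vector of $\R^m$. Subscripts index resources and the
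superscript $\ell$ indexes aggregates. We say that $i$ \emph{maximizes}
$\xi\in\R^N$ if $\xi_i=\max_j\xi_j$. The Hessian of $h$ is viewed as a
bilinear form $\nabla^2h(y)[\cdot,\cdot]$.

\section{Standing assumptions and main results}\label{sec:main}

A \emph{cost function} is a continuous non-decreasing map
$h:(0,\infty)^m\to[0,+\infty]$ whose domain $D_h:=\{h<+\infty\}$ is non-empty,
and which is of class $C^2$ with $\nabla h>0$ on $D_h$. It is \emph{regular}
if it is the restriction of a $C^2$ function on $\R^m$.

\begin{assumption}[On the population]\label{ass:pop}
The maps $c_i$ are bounded and measurable, $\psi$ is square integrable, and
$\int_X\psi\,d\mu>0$. When $\sigma=0$ there are no ties:
$\mu(\{c_i-c_j=\beta\})=0$ for all $i\ne j$ and $\beta\in\R$.
\end{assumption}

\begin{assumption}[On the interaction term]\label{ass:cost}
Each $h_i$ is a cost function. There is a constant $T^\sharp$ such that
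$\min_ih_i(\Psi a_i)\le T^\sharp$ for every profile $a$ with positive loads.
\end{assumption}

The last requirement, which has a counterpart in \cite{DPS}, says that the
resources cannot all be saturated at once.

Let $y\in D_h$ and $v\in\R^m$ satisfy $y+v>0$. A load that starts at $y$ and
has the fixed target $y+v$ follows the path $y+(1-e^{-t})v$. The initial speed
and acceleration of its delay are
\[
V_h(y,v):=\nabla h(y)\cdot v,\qquad
A_h(y,v):=\nabla^2h(y)[v,v]-\nabla h(y)\cdot v .
\]

\begin{definition}[The three conditions]
A cost function $h$ satisfies one of the following conditions if the
corresponding implication holds for all such pairs $(y,v)$:
\[
\Cm\quad V_h<0\Rightarrow A_h\ge0,\qquad
\Cz\quad V_h=0\Rightarrow A_h=0,\qquad
\Cp\quad V_h>0\Rightarrow A_h\le0 .
\]
\end{definition}

Convex costs satisfy \Cm, and concave costs satisfy \Cp. Condition \Cz\ says
that the level sets are pieces of hyperplanes, which need not be parallel. It
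always holds when $m=1$. All three conditions are invariant under the
\emph{rescalings} $y\mapsto\lambda h(y/k)$ with $\lambda,k>0$, which change
the unit of cost and the capacity.

Let $\cH$ be a family of cost functions on $(0,\infty)^m$. An
\emph{$\cH$-game} is a game satisfying Assumptions~\ref{ass:pop}
and~\ref{ass:cost}, with any number of resources, in which every $h_i$ is a
rescaling of a member of $\cH$.

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item In every $\cH$-game and for every $\sigma>0$, every solution of
\eqref{eq:dyn} converges to the equilibrium.
\item One of the conditions \Cm, \Cz, \Cp\ is satisfied by all members of
$\cH$.
\end{enumerate}
If they fail, there exist an $\cH$-game without ties, a number $\sigma_0>0$
and a non-empty open set of initial profiles from which no solution
converges, for any $\sigma\in[0,\sigma_0]$.
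\end{theorem}

\begin{remark}
The condition must be common to the whole family. The cost $(y^1)^2+(y^2)^2$
guarantees convergence, and so does $\sqrt{y^1y^2}$, but a game using both can
oscillate.
\end{remark}

To state the second result, define the \emph{regret} of a profile $a$ against
the delays $T$ by
\[
\mathcal E(a,T):=J(a,T)-\min_{b\in\cA}J(b,T),\qquad
J(a,T):=\sum_{i\in I}\int_X(c_i+T_i+\sigma\log a_i)\,a_i\,d\mu .
\]
The minimum is attained at $\alpha(T)$. When $\sigma=0$, the regret is the
average saving that players would obtain by switching to a best resource.

\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{ass:pop} and~\ref{ass:cost} hold with convex costs, and
let $\sigma\ge0$. If $\sigma=0$, suppose that the costs are regular. Then every
solution of \eqref{eq:dyn} converges to the unique equilibrium. Moreover, with
$C_0:=\max_i\nabla h_i(y_i(0))\cdot y_i(0)$,
\begin{gather}
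\dot T_i(t)\ge-C_0e^{-t},\qquad T_i(t)\le T_i^*+C_0e^{-t},
\label{eq:onesided}\\
\int_0^\infty\mathcal E(a(t),T(t))\,dt\le\mathcal E(a(0),T(0))
+\sum_{i\in I}\big(T_i^*-T_i(0)+C_0\big).\label{eq:regret}
\end{gather}
If the costs are regular, the iteration
\begin{equation}\label{eq:fp}
a^{k+1}=(1-\gamma_k)a^k+\gamma_k\,\alpha(T^k),\qquad T_i^k=h_i(\Psi a_i^k),
\end{equation}
also converges to the equilibrium, for all steps $\gamma_k\in(0,1]$ with
$\gamma_k\to0$ and $\sum_k\gamma_k=\infty$.
\end{theorem}

The right-hand side of \eqref{eq:regret} stays bounded as $\sigma\to0$ (see
Lemma~\ref{lem:compact}). Hence the total time during which the regret exceeds
$\varepsilon$ is $O(1/\varepsilon)$, uniformly for $\sigma\le1$.

\section{Mathematical analysis}\label{sec:analysis}

This section has five parts. Section~\ref{ss:first} collects basic facts.
Section~\ref{ss:suff} proves that each condition is sufficient, and
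Section~\ref{ss:convex} proves Theorem~\ref{thm:convex}.
Sections~\ref{ss:cycle} and~\ref{ss:game} prove necessity.

\subsection{First properties of the dynamics}\label{ss:first}

\begin{definition}[Substitutive map]
A map $\Phi$ from a subset of $\R^N$ to $(\R^m)^N$ is substitutive if
$\Phi_i(T)\le\Phi_i(T')$ whenever $i$ maximizes $T-T'$.
\end{definition}

The map $Y$ is substitutive, because $\alpha_i(T)$ is a non-decreasing function
of the differences $T_j-T_i$. The map $\alpha:\R^N\to\cA$ is continuous by
dominated convergence, using the absence of ties when $\sigma=0$.

Uniqueness follows as in \cite{DPS}. If $T$ and $T'$ are equilibrium delays and
$i$ maximizes $T-T'$, then $T_i=H_i(T)\le H_i(T')=T_i'$. Thus $T\le T'$, and
equality follows by symmetry.

\begin{lemma}\label{lem:compact}
Let $\sigma>0$. An equilibrium exists, and its delays are bounded uniformly
for $\sigma\le1$. Every solution of \eqref{eq:dyn} is defined for all $t\ge0$.
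Along it, $y_i$ stays in a compact subset of $D_{h_i}$ and $Y_i(T)$ stays in a
compact subset of $(0,\infty)^m$.
\end{lemma}

\begin{proof}
If $\min_jT_j\le T^\sharp$, then
\begin{equation}\label{eq:small}
\alpha_i(T)\le\exp\big(-(T_i-T^\sharp-2\|c\|_\infty)/\sigma\big).
\end{equation}
For $M>T^\sharp$, Brouwer's theorem gives $T\in[0,M]^N$ with
$T_i=\min(H_i(T),M)$ for all $i$. Assumption~\ref{ass:cost} gives
$\min_jT_j\le T^\sharp$. Cost functions are bounded near the origin, so
\eqref{eq:small} excludes $T_i=M$ when $M$ is large. The same $M$ works for all
$\sigma\le1$. Hence $T=H(T)$.

Now fix a solution. Since $c$ is bounded, the ratios
$\alpha_i(T)(x)/\alpha_i(T)(x')$ are bounded independently of $T,x,x'$. For
some $K$, all targets and all initial loads therefore lie in the convex cone
$\{y>0:\max_\ell y^\ell\le K\min_\ell y^\ell\}$. By \eqref{eq:duhamel}, so does
$y_i(t)$. Choose $r>0$ with $Kr\one\in D_{h_i}$ for all $i$. If
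$T_i>h_i(Kr\one)$, then $y_i\ge r\one$. If $T_i$ is large enough, then also
$Y_i(T)\le r\one$ by \eqref{eq:small}, so $\dot T_i\le0$. The delays are thus
bounded. It follows that the targets, and then the loads, are bounded below by
a positive vector. The remaining claims follow from the continuity of $h_i$.
\end{proof}

\begin{remark}\label{rem:local}
For $\sigma>0$, the Jacobian $DH$ has non-negative off-diagonal entries and
zero row sums, so its eigenvalues have non-positive real parts. The
linearization of \eqref{eq:ode} at the equilibrium is $DY\,Dh-\mathrm{Id}$,
and $DY\,Dh$ has the same non-zero eigenvalues as $DH=Dh\,DY$. The equilibrium
is therefore locally exponentially stable in every game, including the
oscillating games of Theorem~\ref{thm:main}.
\end{remark}

\subsection{Convergence under each of the three conditions}\label{ss:suff}

The next lemma is the maximum principle suggested by \eqref{eq:idea}. We prove
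it with difference quotients, so that $Y$ only needs to be continuous.

\begin{lemma}[One-sided bound on the speed]\label{lem:speed}
Let $Y$ be continuous and substitutive. Let $y$ solve \eqref{eq:ode} on
$[0,\infty)$, where $h_i$ is $C^2$ near the trajectory and $\nabla h_i\ge0$
along it. Suppose that, for some $\gamma\in(0,1]$,
\begin{equation}\label{eq:hyp}
\dot T_i<0\quad\Longrightarrow\quad
\nabla^2h_i(y_i)[\dot y_i,\dot y_i]\ge(1-\gamma)\,\dot T_i .
\end{equation}
If $C\ge0$ and $\dot T(0)\ge-C\one$, then $\dot T(t)\ge-Ce^{-\gamma t}\one$
for all $t\ge0$. If both inequalities in \eqref{eq:hyp} are reversed, then
$\dot T(0)\le C\one$ implies $\dot T(t)\le Ce^{-\gamma t}\one$.
\end{lemma}

\begin{proof}
Fix a bounded time interval starting at $0$ and a number $\varepsilon>0$. For
$s>0$ put $d(t):=(T(t+s)-T(t))/s$. Since $y$ is $C^1$, we have
$d=\dot T+o(1)$. Here and below, $o(1)$ is uniform on the interval as $s\to0$.

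If $i$ minimizes $d(t)$, then $i$ maximizes $T(t)-T(t+s)$. Hence
$Y_i(T(t+s))\ge Y_i(T(t))=y_i(t)+\dot y_i(t)$, and
\[
s\,\dot d_i(t)\ge\nabla h_i(y_i(t+s))\cdot
\big(\dot y_i(t)+y_i(t)-y_i(t+s)\big)-\nabla h_i(y_i(t))\cdot\dot y_i(t).
\]
A first-order expansion gives
\begin{equation}\label{eq:dq}
\dot d_i\ge\nabla^2h_i(y_i)[\dot y_i,\dot y_i]-\dot T_i-o(1).
\end{equation}
For small $s$, the function $\min_jd_j$ starts strictly above the barrier
$-Ce^{-\gamma t}-\varepsilon$. Suppose that it first touches the barrier at
time $t$, in coordinate $i$. Then $\dot d_i(t)\le\gamma Ce^{-\gamma t}$. On
the other hand $\dot T_i(t)<0$, so \eqref{eq:hyp} and \eqref{eq:dq} yield
\[
\dot d_i(t)\ge-\gamma\dot T_i(t)-o(1)
=\gamma Ce^{-\gamma t}+\gamma\varepsilon-o(1).
\]
This is a contradiction for small $s$. We conclude by letting $s\to0$ and then
$\varepsilon\to0$. The second statement is proved in the same way with
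$\max_jd_j$.
\end{proof}

\begin{lemma}\label{lem:flat}
If $h$ satisfies \Cz, then $\nabla h(y)\cdot(y'-y)$ and $h(y')-h(y)$ have the
same sign for all $y,y'\in D_h$.
\end{lemma}

\begin{proof}
The level sets of $h$ have zero second fundamental form, so they coincide
locally with their tangent hyperplanes. Let $P$ be the intersection of
$(0,\infty)^m$ with the tangent hyperplane at $y$. The points of $P$ at which
$h=h(y)$ and $\nabla h$ is normal to $P$ form an open and closed subset of $P$.
Since $P$ is convex, $h=h(y)$ on $P$. The ray from the origin through $y'$
meets $P$ exactly once, and $h$ is strictly increasing along this ray while it
is finite. The claim follows.
\end{proof}

\begin{proposition}\label{prop:suff}
Let $\sigma>0$. If all the $h_i$ satisfy the same one of the three conditions,
then every solution of \eqref{eq:dyn} converges to the equilibrium.
\end{proposition}

\begin{proof}
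It is enough to show that $T(t)$ has a limit $T^\infty$. Indeed,
\eqref{eq:duhamel} then gives $a(t)\to\alpha(T^\infty)$, and so
$T^\infty=H(T^\infty)$.

Assume \Cm. By Lemma~\ref{lem:compact}, $\dot y_i$ is bounded and
$y_i+\dot y_i$ is bounded below by a positive vector. So there is
$\gamma\in(0,1)$ with $y_i+\dot y_i/(1-\gamma)>0$ at all times. Applying \Cm\
to $v=\dot y_i/(1-\gamma)$ gives \eqref{eq:hyp}. By Lemma~\ref{lem:speed},
$T_i(t)-(C/\gamma)e^{-\gamma t}$ is non-decreasing for some $C$. It is bounded,
so it converges. The case \Cp\ is symmetric.

Assume \Cz, and let $y^*:=Y(T^*)$. If $i$ maximizes $T-T^*$, then
$Y_i(T)\le y_i^*$, so
\[
\dot T_i\le\nabla h_i(y_i)\cdot(y_i^*-y_i).
\]
Fix $\varepsilon>0$. By Lemmas~\ref{lem:compact} and~\ref{lem:flat}, the
right-hand side is at most a negative constant whenever
$T_i-T_i^*\ge\varepsilon$. Hence $\limsup_t\max_i(T_i-T_i^*)\le0$. The same
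argument applies to $T^*-T$.
\end{proof}

\subsection{Convex costs and the zero-noise case}\label{ss:convex}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
\emph{Step 1. Convergence.} Convexity gives \eqref{eq:hyp} with $\gamma=1$.
Since $Y\ge0$, we have $\dot T(0)\ge-C_0\one$. By Lemma~\ref{lem:speed}, each
function $T_i(t)-C_0e^{-t}$ is non-decreasing. It is bounded, by
Lemma~\ref{lem:compact} or by regularity. As above, $T(t)$ converges to the
equilibrium delays and $a(t)\to a^*$. This proves \eqref{eq:onesided}.

\smallskip
\emph{Step 2. Regret.} Put $\Sigma(t):=\sum_i(T_i(t)-C_0e^{-t})$. The regret is
convex in $a$, vanishes at $a=\alpha(T)$, and satisfies
\[
|\mathcal E(a,T)-\mathcal E(a,T')|\le\max_i(T_i-T_i')-\min_i(T_i-T_i').
\]
For $T=T(t)$ and $T'=T(s)$ with $s\le t$, Step 1 bounds the right-hand side by
$\Sigma(t)-\Sigma(s)$. Write $E(t):=\mathcal E(a(t),T(t))$. Jensen's inequality
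in \eqref{eq:duhamel} gives
\begin{align*}
E(t)&\le e^{-t}\big(E(0)+\Sigma(t)-\Sigma(0)\big)
+\int_0^te^{s-t}\big(\Sigma(t)-\Sigma(s)\big)\,ds\\
&=e^{-t}E(0)+\int_0^te^{s-t}\,\dot\Sigma(s)\,ds .
\end{align*}
Integrating over $t\ge0$ yields \eqref{eq:regret}.

\smallskip
\emph{Step 3. Discrete time.} Let the costs be regular, and consider a bounded
solution $y\ge0$ of \eqref{eq:ode} defined on all of $\R$. Applying
Lemma~\ref{lem:speed} from initial times that tend to $-\infty$ gives
$\dot T\ge0$. So $T$ has limits at $\pm\infty$. Since
$y(t)=\int_{-\infty}^te^{s-t}Y(T(s))\,ds$, both limits are fixed points of $H$.
By uniqueness and monotonicity, $T\equiv T^*$.

We finish with the usual limit argument \cite{Benaim}. Interpolate the loads of
\eqref{eq:fp} linearly at the times $t_k=\sum_{j<k}\gamma_j$. The resulting
curve is bounded and Lipschitz. By the Arzel\`a--Ascoli theorem, every
subsequence of its translates by $t_k$ has a further subsequence that converges
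locally uniformly. Since $\gamma_k\to0$ and $t_k\to\infty$, the limit is a
bounded solution on $\R$. Hence $T^k\to T^*$. Then $\alpha(T^k)\to a^*$, and
\eqref{eq:fp} gives $a^k\to a^*$.
\end{proof}

\subsection{An attracting cycle for a substitutive feedback}\label{ss:cycle}

From now on we assume that none of the three conditions is satisfied by all
members of $\cH$. We first solve a relaxed problem, in which the target map
need not come from a population.

\begin{proposition}\label{prop:cycle}
There exist rescalings $h_1,\dots,h_N$ of members of $\cH$ and a positive
substitutive $C^1$ map $\Phi$, defined on an open subset of $\R^N$, such that
\begin{equation}\label{eq:feedback}
\dot y_i=\Phi_i(T)-y_i,\qquad T_i=h_i(y_i),
\end{equation}
has a non-constant, orbitally asymptotically stable periodic solution.
\end{proposition}

Since \Cz\ fails, there are $h^A\in\cH$, a point $y^A$ and a direction $v^A$
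with zero speed and non-zero acceleration. Until Step 4 we assume that this
acceleration is positive. After multiplying $h^A$ and $v^A$ by constants,
\begin{equation}\label{eq:dataA}
\nabla h^A(y^A)\cdot v^A=0,\qquad\nabla h^A(y^A)\cdot\one=1,\qquad
\nabla^2h^A(y^A)[v^A,v^A]=2 .
\end{equation}
Since \Cm\ fails, there are $h^B\in\cH$, $y^B$ and $v^B$ with
\begin{equation}\label{eq:dataB}
y^B+v^B>0,\qquad\nabla^2h^B(y^B)[v^B,v^B]<\nabla h^B(y^B)\cdot v^B<0 .
\end{equation}

We use $n$ resources of each kind, $A$ and $B$. Their delays will be sawtooth
signals of period $1$, with evenly spaced phases. Substitutivity only
constrains the resource whose delay drops the most between two instants. We
arrange that this resource is of kind $B$ for short time lags and of kind $A$
for long ones.

We choose a small $\delta>0$ first, then small $\eta,\varepsilon\in(0,\delta)$
and a large $n$, and finally a large gain $M$. The letter $C$ denotes constants
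that depend only on the data in \eqref{eq:dataA} and \eqref{eq:dataB}.

\medskip\noindent\emph{Step 1. The delays.}
Work on the circle $\R/\Z$, with $\delta<1/100$. Take a smooth even probability
density that is positive exactly on $(-\delta,\delta)$. Let $f$ and $g$ be its
convolutions with the uniform densities on $[-10\delta,10\delta]$ and on
$[-2\delta,2\delta]$. The maximum of $f$ is $R:=1/(20\delta)$, attained exactly
on $[-9\delta,9\delta]$. Set
\[
\tilde f:=(1-3\eta)f+2\eta g+\eta .
\]
This is a positive probability density. Its maximum $\tilde R=R+\eta(7R+1)$ is
attained exactly on $[-\delta,\delta]$. The two sawtooth signals are the
periodic functions
\[
S(t):=\int_0^t(1-f),\qquad\tilde S(t):=\int_0^t(1-\tilde f).
\]
Fix $n\ge\max(1/\delta,\|f''\|_\infty)$, and write $f(J):=\int_Jf$ for an
arc $J$.

\begin{lemma}\label{lem:arcs}
Consider the $n$ translates by multiples of $1/n$ of a closed arc of length
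$s\in(0,1)$, and the $2n$ masses that $f$ and $\tilde f$ give to them. Let
$J=[t,t+s]$ be one of these arcs.
\begin{enumerate}
\item If $\tilde f(J)$ is a largest mass, then $J\subset[-9\delta,9\delta]$.
\item If $f(J)$ is a largest mass, then $J\supset[-\delta,\delta]$ and
$|f(t+s)-f(t)|\le1-s$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:arcs}.

\medskip\noindent\emph{Step 2. The loads.}
\emph{Kind $A$.} Let $q$ be a smooth $1$-periodic function that equals $e^{-t}$
on $[\delta,1-\delta]$ and has total variation at most $2$ over a period.
Define
\[
\bar y(t):=y^A+\varepsilon q(t)v^A+p(t)\one,\qquad\text{where}\quad
h^A(\bar y(t))=h^A(y^A)+\varepsilon^2S(t)/10 .
\]
The cost is $\lambda_Ah^A$ with $\lambda_A:=10/\varepsilon^2$, so the delay is
$S$ up to a constant. By the implicit function theorem,
$p=\chi(\varepsilon q,\varepsilon^2S/10)$ for a $C^2$ function $\chi$. By
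\eqref{eq:dataA}, at the origin we have $\chi=\partial_1\chi=0$,
$\partial_2\chi=1$ and $\partial_1^2\chi=-2$. Therefore
$p/\varepsilon^2\to S/10-q^2$ in $C^2$ as $\varepsilon\to0$.

The target that produces this motion is $\bar Y:=\bar y+\dot{\bar y}$. It is
close to $y^A$, hence positive. On $[\delta,1-\delta]$ we have $q+\dot q=0$, so
\begin{equation}\label{eq:targetA}
\bar Y(t)=y^A+\varepsilon^2\Big(\frac{S(t)+\dot S(t)}{10}+e^{-2t}+o(1)\Big)\one,
\end{equation}
where $o(1)$ tends to zero in $C^1$.

\emph{Kind $B$.} For $\varsigma$ near $0$, define
\[
\Gamma(\varsigma):=y^B+(1-e^{-\varsigma})v^B+\tilde p(\varsigma)\one,
\qquad\text{where}\quad
h^B(\Gamma(\varsigma))=h^B(y^B)+\varsigma\,\nabla h^B(y^B)\cdot v^B .
\]
Differentiating gives $\tilde p(0)=\tilde p'(0)=0$ and, by \eqref{eq:dataB},
\[
\tilde p''(0)\;\nabla h^B(y^B)\cdot\one
=\nabla h^B(y^B)\cdot v^B-\nabla^2h^B(y^B)[v^B,v^B]>0 .
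\]
Hence $\Gamma'+\Gamma''=(\tilde p'+\tilde p'')\one>0$ near $0$. Set
\[
\varsigma(t):=-\frac{\tilde S(t)}{R-1},\qquad\bar y(t):=\Gamma(\varsigma(t)),
\qquad\lambda_B:=\frac{R-1}{|\nabla h^B(y^B)\cdot v^B|}.
\]
With the cost $\lambda_Bh^B$, the delay is $\tilde S$ up to a constant. We have
$|\varsigma|\le C\delta$ and $-C\delta\le\dot\varsigma\le1+C\eta$. So the
target $\bar Y=\Gamma+\dot\varsigma\,\Gamma'$ is close to the segment
$[y^B,y^B+v^B]$, hence positive. On $[-9\delta,9\delta]$ we have
$\dot\varsigma\to1$ and $\ddot\varsigma\to0$ uniformly as $\eta\to0$. For small
$\eta$ it follows that
\begin{equation}\label{eq:targetB}
\dot{\bar Y}=(\dot\varsigma+\ddot\varsigma)\Gamma'+\dot\varsigma^2\Gamma''>0
\qquad\text{on }[-9\delta,9\delta].
\end{equation}

Let $N=2n$, and let the $\bar y_i$ be the time translates of these two loops by
multiples of $1/n$. Denote their delays and targets by $\bar T_i$ and
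$\bar Y_i$. Then $\dot{\bar T}_i=1-f_i$, where $f_i$ is a translate of $f$ or
of $\tilde f$.

\begin{lemma}\label{lem:order}
For small $\varepsilon$, the following statements hold.
\begin{enumerate}
\item $\dot{\bar Y}_i<0$ where $f_i=0$, and $\dot{\bar Y}_i>0$ where
$f_i=\tilde R$.
\item If $t\ne t'$ in $\R/\Z$ and $i$ maximizes $\bar T(t)-\bar T(t')$, then
$\bar Y_i(t)<\bar Y_i(t')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only kind $A$ has $f_i=0$. There $\dot S=1$ and $\ddot S=0$, so the claim
follows from \eqref{eq:targetA} and $1/10<2e^{-2}$. Only kind $B$ has
$f_i=\tilde R$, and then \eqref{eq:targetB} applies.

For the second statement, write $t'=t+s$ with $0<s<1$. Then
$\bar T_j(t)-\bar T_j(t')=f_j([t,t+s])-s$, so Lemma~\ref{lem:arcs} applies.
Shift time so that $f_i$ is $f$ or $\tilde f$. For kind $B$ we conclude by
\eqref{eq:targetB}. For kind $A$, the complementary arc is an interval
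$[t_1,t_2]\subset[\delta,1-\delta]$ of length $1-s$, with $t_1\equiv t'$ and
$t_2\equiv t$. From $t_1$ to $t_2$, each of $S$ and $\dot S$ increases by at
most $1-s$. By \eqref{eq:targetA},
\[
\bar Y_i(t_2)-\bar Y_i(t_1)\le
\varepsilon^2(1-s)\big(\tfrac15-2e^{-2}+o(1)\big)\one<0 .\qedhere
\]
\end{proof}

\medskip\noindent\emph{Step 3. The feedback.}
By partitions of unity, choose smooth periodic probability vectors $\pi^+(t)$
and $\pi^-(t)$ on $I$, supported respectively on $\{j:f_j(t)=0\}$ and on
$\{j:f_j(t)=\tilde R\}$. They select the fastest rising and the fastest falling
delays, and
\begin{equation}\label{eq:pi}
\pi^+\cdot\dot{\bar T}=1,\qquad\pi^-\cdot\dot{\bar T}=1-\tilde R .
\end{equation}
The curve $\bar T$ is injective on $\R/\Z$ by Lemma~\ref{lem:order}. By
\eqref{eq:pi}, the vectors $\dot{\bar T}$ and $\one$ span a complement of
$\{e:\pi^\pm\cdot e=0\}$. A neighbourhood of the curve therefore has smooth
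coordinates $(\vartheta,b,e)$, with $b$ and $e$ small, given by
\[
T=\bar T(\vartheta)+b\one+e,\qquad\pi^\pm(\vartheta)\cdot e=0 .
\]
Put $u_i:=\one/(\nabla h_i(\bar y_i)\cdot\one)$ and define
\begin{equation}\label{eq:Phi}
\Phi_i(T):=\bar Y_i(\vartheta)-Me_i\,u_i(\vartheta).
\end{equation}
Then $\bar y$ solves \eqref{eq:feedback}.

\begin{lemma}\label{lem:stable}
If $\delta$ is small and $M$ is large, all non-trivial Floquet multipliers of
$\bar y$ have modulus less than $1$.
\end{lemma}

The proof is in Appendix~\ref{app:stable}.

\medskip\noindent\emph{Step 4. Proof of Proposition~\ref{prop:cycle}.}
We differentiate at a point of the curve, in a direction $\xi\in\R^N$. Write
$\xi_\pm:=\pi^\pm\cdot\xi$ and $\omega_i:=f_i/\tilde R\in[0,1]$. By
\eqref{eq:pi},
\[
D\vartheta\,\xi=(\xi_+-\xi_-)/\tilde R,\qquad
De_i\,\xi=\xi_i-(1-\omega_i)\xi_+-\omega_i\xi_- .
\]
Therefore
\begin{equation}\label{eq:DPhi}
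D\Phi_i\,\xi=\Big(M(1-\omega_i)u_i+\frac{\dot{\bar Y}_i}{\tilde R}\Big)(\xi_+-\xi_i)
+\Big(M\omega_iu_i-\frac{\dot{\bar Y}_i}{\tilde R}\Big)(\xi_--\xi_i).
\end{equation}
By the first part of Lemma~\ref{lem:order} and compactness, both vector
coefficients are positive along the whole curve when $M$ is large.

Now add to each $\Phi_i$ a small positive multiple of $(\sum_je_j)\one$. The
derivative of $\sum_je_j$ is $\sum_j(\xi_j-\xi_i)$ plus bounded multiples of
$\xi_\pm-\xi_i$. By \eqref{eq:DPhi}, we obtain $\partial_j\Phi_i>0$ for all
$j\ne i$, on the curve and hence near it. The new map does not depend on $b$,
so $\sum_j\partial_j\Phi_i=0$. The solution $\bar y$ is unchanged, and its
non-trivial multipliers remain inside the unit circle. It is thus orbitally
asymptotically stable, by the Andronov--Witt theorem \cite{Hale}.

We claim that $\Phi$ is substitutive on some neighbourhood of the curve.
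Otherwise there are an index $i$ and sequences $T^k\to\bar T(t)$ and
$\hat T^k\to\bar T(t')$ such that $i$ maximizes $T^k-\hat T^k$ and
$\Phi_i(T^k)\not\le\Phi_i(\hat T^k)$. If $t\ne t'$, this contradicts the second
part of Lemma~\ref{lem:order}. If $t=t'$, put $\xi:=T^k-\hat T^k$. For large
$k$ we have $D\Phi_i\,\xi=\sum_{j\ne i}\partial_j\Phi_i\,(\xi_j-\xi_i)\le0$
along the segment from $\hat T^k$ to $T^k$, which is again a contradiction.
Finally, $\Phi$ is positive near the curve because $\bar Y$ is.

It remains to treat a negative acceleration in the violation of \Cz. In that
case we choose $(h^B,y^B,v^B)$ to violate \Cp. The reflection
$h\mapsto-h(-\,\cdot\,)$, $(y,v)\mapsto(-y,-v)$ preserves the positivity of
gradients and changes the signs of $V_h$ and $A_h$. The construction above only
uses the costs near $y^A$ and $y^B$, and it produces targets near $y^A$ or near
$[y^B,y^B+v^B]$. So it applies to the reflected data, in the negative orthant.
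If $\hat\Phi$ is the resulting map, then $\Phi(T):=-\hat\Phi(-T)$ is positive
and substitutive, and has the required periodic solution.\hfill$\square$

\subsection{From a feedback to a game}\label{ss:game}

A population cannot implement $\Phi$ directly, because a player who joins one
resource removes the same weight from another. We add auxiliary resources that
read the delays while barely disturbing them, compute $\Phi$ by minima and
maxima, and amplify the result. The max--min representation in Step 1 is
classical for monotone maps that commute with the addition of constants
\cite{Gun}. The amplification in Step 2 uses the fact that two resources can
rank the same two weights in opposite orders.

\begin{proposition}\label{prop:game}
There exist an $\cH$-game without ties, $\sigma_0>0$ and a non-empty open set
of initial profiles from which no solution converges, for any
$\sigma\in[0,\sigma_0]$. The population consists of finitely many groups, each
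with a constant positive weight.
\end{proposition}

\begin{proof}
Call the resources of Proposition~\ref{prop:cycle} the \emph{core}, and let $F$
be the vector field of \eqref{eq:feedback}. All norms in this proof are maximum
norms. An asymptotically stable compact set has a smooth strict Lyapunov
function \cite{Wilson}. A small sublevel set gives a compact neighbourhood $O$
of the cycle and a number $\kappa>0$ with two properties. First,
$|F|\ge10\kappa$ on $O$. Second, a curve that starts in the interior of $O$
cannot reach its boundary as long as
\begin{equation}\label{eq:pseudo}
|\dot y-F(y)|\le5\kappa .
\end{equation}
A curve in $O$ that satisfies \eqref{eq:pseudo} for all times cannot converge,
since one of its coordinates would eventually drift at speed at least $4\kappa$
in a fixed direction. Let $U$ be the compact set of delay vectors of the points
of $O$.

\smallskip
\emph{Step 1. A max--min description of $\Phi$.} By substitutivity and
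compactness, there is $\tau>0$ such that, for all $T,Q\in U$ and all $i$,
\begin{equation}\label{eq:approxsub}
Q_i-T_i\ge\max_j(Q_j-T_j)-4\tau\quad\Longrightarrow\quad
\Phi_i(Q)\le\Phi_i(T)+\kappa\one .
\end{equation}
Fix a finite $\tau/2$-net in $U$. For a core resource $i$, a coordinate $\ell$
and an integer $p\ge1$, let $\mathcal N_{i\ell p}$ be the set of points $Q$ of
the net with $\Phi_i^\ell(Q)\ge p\kappa$. For the finitely many triples for
which this set is non-empty, define
\[
G_{i\ell p}(T):=\max_{Q\in\mathcal N_{i\ell p}}\ \min_j\,(T_j+Q_i-Q_j).
\]
For $T\in U$ we have
\begin{equation}\label{eq:gap}
\begin{aligned}
\Phi_i^\ell(T)\ge(p+1)\kappa&\ \Longrightarrow\
\mathcal N_{i\ell p}\ne\emptyset\text{ and }G_{i\ell p}(T)\ge T_i-\tau,\\
\Phi_i^\ell(T)<(p-1)\kappa&\ \Longrightarrow\ G_{i\ell p}(T)<T_i-4\tau .
\end{aligned}
\end{equation}
For the first line, take a point $Q$ of the net within $\tau/2$ of $T$ and
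apply \eqref{eq:approxsub} with $T$ and $Q$ exchanged. The second line follows
from the contrapositive of \eqref{eq:approxsub}.

\smallskip
\emph{Step 2. Gates and links.} A \emph{link} from $j$ to $r$, with offset $o$
and weight $w$, is a group of players of total weight $w$ who prefer $r$ to $j$
exactly when $T_r<T_j+o$. Their costs on all other resources are prohibitive. A
\emph{captive} group has prohibitive costs on all resources but one.

For each triple $(i,\ell,p)$ we add the following resources, called
\emph{gates}.
\begin{itemize}
\item For each $Q\in\mathcal N_{i\ell p}$, a min-gate. It has a link from every
core resource $j$, with offset $Q_i-Q_j$.
\item A max-gate, with a link from each of these min-gates.
\item A chain of further max-gates, each with a single link from its
predecessor. The last one has an \emph{output link} to $i$, with offset
$5\tau/2$.
\end{itemize}
The other offsets are zero. The weight of the output link is a positive vector
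close to $\kappa\mathbf e_\ell$, the errors summing to less than $\kappa$ over
all triples.

Each gate $r$ has $d_r$ incoming links, which will have a common weight $w_r$,
and one outgoing link, of weight $w_r'$. Let $h\in\cH$ violate \Cz. Its gradient
is not of constant direction, so it takes two non-parallel values
$\theta,\theta'>0$. We choose the weights, and a vector
$\theta_r\in\{\theta,\theta'\}$ for each gate, so that
\begin{equation}\label{eq:dominate}
\theta_r\cdot w_r'<\theta_r\cdot w_r .
\end{equation}
To do so, pick positive vectors $w,w'$ with $\theta\cdot w'<\theta\cdot w$ and
$\theta'\cdot w<\theta'\cdot w'$. Pick $\varrho>1$ such that both inequalities
persist when their left-hand sides are multiplied by $\varrho$. Give weight
$3\iota w$ to the links entering min-gates and $2\iota w$ to the links leaving
them. Here $\iota>0$ is so small that the links leaving the core have total
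weight less than $\kappa\one$. Along each chain use the weights
\[
\iota w,\quad\iota\varrho w',\quad\iota\varrho^2w,\quad\iota\varrho^3w',\ \dots
\]
until one of them exceeds $2\kappa\one$, and then attach the output link. Each
gate satisfies \eqref{eq:dominate} for one of $\theta,\theta'$.

By \eqref{eq:dominate}, we can choose thresholds $\beta_r$ with
\[
\begin{aligned}
\theta_r\cdot w_r'&<\beta_r<\theta_r\cdot w_r&&\text{for a max-gate},\\
(d_r-1)\,\theta_r\cdot w_r+\theta_r\cdot w_r'&<\beta_r<d_r\,\theta_r\cdot w_r
&&\text{for a min-gate}.
\end{aligned}
\]
Let $W_r$ be the part of the target $Y_r(T)$ that comes from the links at $r$.
Whatever the outgoing link does, $\theta_r\cdot W_r-\beta_r$ has the following
signs. At a max-gate, it is positive if some incoming link chooses $r$ entirely,
and negative if all of them avoid $r$. At a min-gate, it is positive if all
incoming links choose $r$ entirely, and negative if one of them avoids $r$.
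Its modulus in these cases is at least some $2\nu>0$, the same for all gates.

\smallskip
\emph{Step 3. The game.} Let $\hat y_r$ satisfy $\nabla h(\hat y_r)=\theta_r$.
We choose a large $\Lambda$, and then a large $k$. Gate $r$ receives the cost
$\Lambda k\,h(\,\cdot/k)$ and a captive group of weight
$k\hat y_r-\beta_r\one/(\theta_r\cdot\one)>0$. We measure its delay from the
constant $\Lambda k\,h(\hat y_r)$, which is absorbed in the costs $c_r$. Put
$x_r:=y_r-k\hat y_r$. If no player used a prohibitive resource, we would have
\begin{equation}\label{eq:gate}
\dot x_r=W_r-\frac{\beta_r\one}{\theta_r\cdot\one}-x_r,\qquad
T_r=\Lambda\theta_r\cdot x_r+o(1),\qquad
\dot T_r=\Lambda(\theta_r\cdot W_r-\beta_r)-T_r+o(1)
\end{equation}
as $k\to\infty$, uniformly for bounded $x_r$.

Let $G_r$ be the function of the core delays that gate $r$ should compute: a
minimum for a min-gate, and $G_{i\ell p}$ for a max-gate. Let $n_r$ be the depth
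of $r$, with depth $0$ for the core and $1$ for min-gates, and put
$\tau':=\tau/\max_rn_r$. Consider the open set $\Omega$ of loads defined by
\[
y_{\rm core}\in\operatorname{int}O,\qquad|x_r|<K,\qquad|T_r-G_r|<n_r\tau'
\quad\text{for all gates }r .
\]
Here $K$ exceeds by $1$ all possible values of
$|W_r-\beta_r\one/(\theta_r\cdot\one)|$. By \eqref{eq:gate}, $\Omega$ contains
a point $y^\circ$ when $\Lambda$ and $k$ are large.

Add one last resource. For every other resource $i$, add a group of weight
$y_i^\circ$ that is captive to the last resource. Give that resource a capacity
so large that its delay is finite under the weight of the whole population.
Then Assumption~\ref{ass:cost} holds. Placing each new group on its resource
$i$, and all other players on the last resource, produces the loads $y^\circ$.
So the profiles with loads in $\Omega$ contain a non-empty open set of
admissible initial profiles.

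Delays are bounded on $\overline\Omega$, so the prohibitive costs can be taken
finite. Adding a constant to all the costs of a group changes nothing, so the
groups can be given distinct positive cost vectors. Spread each group uniformly
over a small cube around its cost vector, and let $c_i$ be the $i$-th
coordinate. Then $\mu$ has a bounded density and there are no ties. If the cubes
and $\sigma_0$ are small, each group follows any preference of margin at least
$\tau'$, up to a fraction that is as small as we wish. The resulting errors in
\eqref{eq:gate} are arbitrarily small as well.

\smallskip
\emph{Step 4. Invariance of $\Omega$.} Suppose that a solution starts in
$\Omega$ and reaches its boundary for the first time. Up to that time the last
gate of each chain has delay within $\tau$ of $G_{i\ell p}$. By \eqref{eq:gap},
the output link prefers $i$ when $p\le\Phi_i^\ell/\kappa-1$, and prefers the
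gate when $p>\Phi_i^\ell/\kappa+1$. The margin is at least $\tau/2\ge\tau'$ in
both cases. With weights exactly $\kappa\mathbf e_\ell$, the output links would
thus reproduce $\Phi_i$ within $2\kappa$. The errors in these weights, the links
leaving the core and the noise each contribute at most $\kappa$. So the core
satisfies \eqref{eq:pseudo}, and it has not reached $\partial O$. The first
equation of \eqref{eq:gate} excludes $|x_r|=K$.

Hence $|T_r-G_r|=n_r\tau'$ for some gate $r$. Suppose that $T_r=G_r-n_r\tau'$.
The inputs of $r$ are within $(n_r-1)\tau'$ of their intended values. So $T_r$
lies at least $\tau'$ below their minimum (for a min-gate) or their maximum
(for a max-gate), offsets included. By Step 2 and \eqref{eq:gate},
\[
\dot T_r\ge\Lambda\nu-|T_r|-1 .
\]
Both $|T_r|$ and the Lipschitz constant of $t\mapsto G_r$ are bounded
independently of $\Lambda$ and $k$, by \eqref{eq:pseudo}. For large $\Lambda$,
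the function $T_r-G_r$ is therefore strictly increasing near this time, and it
cannot have reached $-n_r\tau'$ from above. The case $T_r=G_r+n_r\tau'$ is
symmetric.

The solution thus stays in $\Omega$. Its core satisfies \eqref{eq:pseudo}
forever, so it does not converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second statement implies the first by Proposition~\ref{prop:suff}. If the
second statement fails, Proposition~\ref{prop:game} provides the required game.
\end{proof}

\section{An illustrative use case: electric vehicle charging}\label{sec:ev}

In the application of \cite{DPS}, a driver with energy demand $e$ has weight
$\psi=(e,e^2)$. Up to rescaling, the mean waiting time at a station with one
charging point is given by the Pollaczek--Khinchine formula $h^{\rm one}$. For
two charging points, \cite{DPS} uses the approximation $h^{\rm two}$, based on
\cite{NR}:
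\[
h^{\rm one}(y)=\frac{y^2}{1-y^1},\qquad
h^{\rm two}(y)=\frac{y^1y^2}{1-(y^1)^2}.
\]
Here $y=(y^1,y^2)$, and both costs are infinite for $y^1\ge1$.

\begin{corollary}
In every $\{h^{\rm one}\}$-game, the logit dynamics converges to the
equilibrium. There is an $\{h^{\rm two}\}$-game with weights of the form
$(e,e^2)$ in which convergence fails from an open set of initial profiles, for
all small noise levels.
\end{corollary}

\begin{proof}
The level sets of $h^{\rm one}$ lie on lines through $(1,0)$, so \Cz\ holds.

The level sets of $h^{\rm two}$ are the strictly convex graphs
$y^2=\beta(1/y^1-y^1)$ with $\beta>0$. Hence $\nabla^2h^{\rm two}[v,v]<0$ for
every non-zero tangent vector $v$. A short tangent vector violates \Cz, and a
slight perturbation of it violates \Cm. Since $\partial_1^2h^{\rm two}>0$, the
vector $v=(K,0)$ violates \Cp\ for large $K$. So Proposition~\ref{prop:game}
applies. Every positive vector of $\R^2$ is a multiple of some $(e,e^2)$, so the
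total weight of each group is obtained by choosing its demand and its mass. The
total mass is normalized by rescaling the capacities.
\end{proof}

The oscillating game has many stations, a station-dependent cost per unit of
waiting time, and specially chosen demands and preferences. We make no claim
that the two-station example of \cite{DPS} oscillates.

\section{Conclusion}

When congestion depends on several aggregates, increasing costs are enough for
the equilibrium to be unique and locally stable, but not for the players to
reach it. Global convergence is guaranteed precisely when the costs share one
of the conditions \Cm, \Cz\ and \Cp. Convex costs qualify. When they are also
regular, successive averaging is a convergent numerical method at every noise
level, including zero.

Our construction gives no useful bound on the number of resources, and the
smallest number that allows oscillations remains to be determined. The proofs
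also use a common revision rate for all players. It would be interesting to
know what replaces the three conditions when these rates differ.

\appendix

\section{Proof of Lemma~\ref{lem:arcs}}\label{app:arcs}

The densities $f$ and $g$ are even and non-increasing on $[0,1/2]$. The mass
that either gives to an arc of length $s$ is therefore a non-increasing
function of the distance from the centre of the arc to $0$. Let $J_0$ be a
translate whose centre is closest to $0$, at distance at most $\delta/2$. It
maximizes the masses of $f$, $g$ and $\tilde f$. In both cases of the lemma it
follows that $f(J)=f(J_0)$. Put
\[
\Delta:=\frac{\tilde f(J_0)-f(J_0)}{\eta}=2g(J_0)+s-3f(J_0).
\]

If $s\ge23\delta$, then $f(J_0)=g(J_0)=1$ and $\Delta=s-1<0$. If
$15\delta\le s\le23\delta$, then $f(J_0)\ge3/4$ and
$\Delta\le2+23\delta-9/4<0$. So in the first case $s<15\delta$. Then
$J_0\subset[-8\delta,8\delta]$ and $f(J)=Rs$, which forces
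$J\subset[-9\delta,9\delta]$.

With the centre of $J_0$ fixed, $g(J_0)$ is a concave function of $s$ on
$[0,13\delta]$ that equals $1$ at $13\delta$. So for $s\le13\delta$ we have
$2g(J_0)\ge2s/(13\delta)>3Rs$, and $\Delta>0$. In the second case, therefore,
$s>13\delta$ and $f(J)\ge13/20$. If $s\ge23\delta$, then $f(J)=1$ and $J$
contains the support of $f$. Otherwise $J$ meets this support in an interval.
If that interval missed a point of $[-\delta,\delta]$, its mass would be at
most $1/2+R\delta=11/20$. Hence $J\supset[-\delta,\delta]$.

Finally, let $\varphi(r):=f([r,r+s])$. By periodicity,
$|\varphi''(r)|=|f'(r+s)-f'(r+1)|\le(1-s)\|f''\|_\infty$. In the second case
$\varphi(t)\ge\varphi(t\pm1/n)$, so Taylor's formula gives
\[
|f(t+s)-f(t)|=|\varphi'(t)|\le\frac{\|\varphi''\|_\infty}{2n}\le1-s .
\]

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

\emph{Step 1. The variational equation.} Derivatives of $h_i$ are evaluated at
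$\bar y_i(t)$. For a variation $(\upsilon_i)_{i\in I}$ of the loads, define
$\phi,b\in\R$ and $e\in\R^N$ by
\[
\nabla h_i\cdot\upsilon_i=\phi\,\dot{\bar T}_i+b+e_i,\qquad\pi^\pm\cdot e=0 .
\]
By \eqref{eq:Phi}, the variational equation is
$\dot\upsilon_i=\phi\,\dot{\bar Y}_i-Me_iu_i-\upsilon_i$. We remove the trivial
solution by setting $\zeta_i:=\upsilon_i-\phi\,\dot{\bar y}_i$, and we must show
that $\zeta$ decays exponentially. We have
\[
\dot\zeta_i=-\zeta_i-\dot\phi\,\dot{\bar y}_i-Me_iu_i,\qquad
\nabla h_i\cdot\zeta_i=b+e_i .
\]
Let $\Pi$ be the orthogonal projection of $\R^m$ onto $\one^\perp$, and put
$z_i:=\Pi\zeta_i$. Then
\begin{equation}\label{eq:z}
\dot z_i=-z_i-\dot\phi\,\Pi\dot{\bar y}_i,\qquad
\zeta_i=z_i+(b+e_i-\nabla h_i\cdot z_i)\,u_i .
\end{equation}
With $\rho_i:=\nabla^2h_i[\dot{\bar y}_i,\zeta_i]$, differentiating
$\nabla h_i\cdot\zeta_i$ gives
\begin{equation}\label{eq:e}
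\dot b+\dot e_i=\rho_i-b-e_i-\dot\phi\,\dot{\bar T}_i-Me_i .
\end{equation}
We average this identity with $\pi^\pm$, using \eqref{eq:pi} and
$\pi^\pm\cdot\dot e=-\dot\pi^\pm\cdot e$. Writing
$\rho_\pm:=\pi^\pm\cdot\rho+\dot\pi^\pm\cdot e$, we find
\begin{equation}\label{eq:b}
\dot\phi=(\rho_+-\rho_-)/\tilde R,\qquad\dot b=-b+\rho_+-\dot\phi .
\end{equation}

Equations \eqref{eq:z}--\eqref{eq:b} form a closed linear periodic system in
$\mathbf x:=(b,z)$ and $e$. It has the form
\[
\dot{\mathbf x}=\mathbf A(t)\mathbf x+O(|e|),\qquad
\dot e=-Me+O(|\mathbf x|+|e|),
\]
where $\mathbf A$ and the implied constants do not depend on $M$. Suppose that
$\dot{\mathbf x}=\mathbf A(t)\mathbf x$ is exponentially stable. It then has a
periodic quadratic strict Lyapunov function $\mathcal V$, and
$\mathcal V+|e|^2$ is a strict Lyapunov function for the full system when $M$
is large. It thus suffices to study \eqref{eq:z} and \eqref{eq:b} with $e=0$.

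\smallskip
\emph{Step 2. The reduced system.} Let
$(\lambda_i,\nu_i):=(\lambda_A,\varepsilon)$ for kind $A$, and
$(\lambda_i,\nu_i):=(\lambda_B,1)$ for kind $B$. The loops of kind $A$ have
length at most $C\varepsilon$, provided $\varepsilon$ is small enough in terms
of $\delta$. The loops of kind $B$ have length at most $C\delta$. From their
definitions,
\begin{equation}\label{eq:sizes}
|\dot{\bar y}_i|\le C\nu_i\ \text{ wherever }\pi_i^++\pi_i^->0,\qquad
\nu_i\lambda_i\int_0^1|\dot{\bar y}_i|\,dt\le C .
\end{equation}
By \eqref{eq:z}, $|\zeta_i|\le C(|z_i|+|b|/\lambda_i)$, so
$|\rho_i|\le C|\dot{\bar y}_i|\,(\lambda_i|z_i|+|b|)$. Put
$Z:=\max_i\nu_i\lambda_i|z_i|$. The vector $\pi^+$ is supported on kind $A$ and
$\pi^-$ on kind $B$. Since $\tilde R\ge1/(20\delta)$, we obtain
\[
|\rho_+|\le C(\varepsilon|b|+Z),\qquad|\rho_-|\le C(|b|+Z),\qquad
|\dot\phi|\le C\delta(|b|+Z).
\]
Fix $t>0$ and write $\|\varphi\|:=\sup_{0\le s\le t}e^{s/2}|\varphi(s)|$.
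Variation of constants in \eqref{eq:z} and \eqref{eq:b}, together with
\eqref{eq:sizes}, periodicity and $\varepsilon<\delta$, gives
\[
\|Z\|\le Z(0)+C\delta(\|b\|+\|Z\|),\qquad
\|b\|\le|b(0)|+C\delta\|b\|+C\|Z\| .
\]
The constant $C$ does not depend on $\delta$, $\eta$, $\varepsilon$, $n$ or
$t$. For small $\delta$, the two inequalities imply
$\|b\|+\|Z\|\le C(|b(0)|+Z(0))$. The reduced system therefore decays at least as
fast as $e^{-t/2}$, which completes the proof.

\end{document}
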